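\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\V}{\mathcal V}
\newcommand{\F}{\mathbb F}

\title{Full-Tuple Confusability Graphs Determine\\
Their Reduced Coordinate-View Presentations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A full-tuple coordinate-view graph joins two words of a finite product when
they agree on some admissible set of coordinates. Simas asked when two such
graphs are isomorphic as unlabeled graphs, and whether the isomorphisms must
act coordinatewise. Both questions are answered for all alphabets of size at
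least two.

Discard nonminimal views and merge coordinates that lie in the same views.
The unlabeled graph then determines the alphabet sizes and the views, up to a
permutation of coordinates. All isomorphisms are described. Automorphisms that
mix coordinates exist exactly when one coordinate dominates another or the
binary coordinates satisfy an explicit parity condition. The reduced
presentation is computable in polynomial time from the adjacency matrix. From
view lists alone, testing isomorphism of these exponentially large graphs is
polynomial-time equivalent to ordinary graph isomorphism.

The structure theorems hold for every distance that is a monotone function of
the set of differing coordinates. When all alphabets have at least five
letters, uniqueness and an explicit description of all isomorphisms hold
without monotonicity. In that generality the description fails for four
letters, and uniqueness fails for three.
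\end{abstract}

\noindent\textbf{Keywords:} confusability graphs; graph isomorphism; graph
products; automorphism groups; support-respecting metrics

\medskip
\noindent\textbf{MSC 2020:} 05C60; 05C76; 05C25; 05C85; 94B25

\section{Introduction}

A confusability graph records which messages can be mistaken for one another
and forgets how the messages were spelled. In the full-tuple model of
Simas~\cite{simas}, the messages are all words of a product
$X=\prod_{i\in I}A_i$. A receiver sees the restriction of a word to one set
$S$ from a list $\V$ of views. Two words are adjacent in $G_\V$ when one of
these restrictions fails to separate them. The rank certificates for Shannon
capacity in that model are read from the coordinates. This raises the question
of whether the coordinates belong to the graph or only to its description.

For labeled graphs the answer is in~\cite{simas}: the edge set determines the
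minimal views. The first open problem of that paper asks for the unlabeled
classification. It also asks whether every nondegenerate isomorphism comes from
permuting coordinates and relabeling alphabets. It turns out that the graph can
have many symmetries that mix coordinates, and yet no isomorphism can change
the presentation.

Two reductions are unavoidable. A view containing another view adds no edges.
Two coordinates lying in the same minimal views behave as a single coordinate
with a larger alphabet. Call a presentation \emph{reduced} once the former are
discarded and the latter are merged. For alphabets of size at least two, the
main result is
\[
G_\V\cong G_{\V'}
\quad\Longleftrightarrow\quad
\text{the reduced presentations differ only by renaming coordinates and letters.}
\]

The difficulty is that the graph need not determine which pairs of words differ
in one coordinate. The threshold example of~\cite{simas}, with state space
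$\F_2^4$ and all six two-coordinate views, is a witness. It is reduced, and
replacing $x_1$ by $x_1+x_2+x_3+x_4$ is an automorphism. Only $384$ of its
$1920$ automorphisms are coordinatewise. Larger alphabets do not remove the
problem. With views $\{1,2\},\{2,3\},\{3,4\}$, the first letter can be
relabeled by a permutation that depends on the second.

The proof compares rows of the adjacency matrix. Two rows are at least as far
apart as any one of their differing coordinates would make them. This
inequality sorts the coordinates into levels and forces every isomorphism to be
triangular. Within a level, the isomorphism permutes certain blocks of
coordinates. The permutation may vary from word to word, but an averaging
argument shows that it varies only where adjacency cannot detect the change.
Its value at any single word is then an isomorphism of presentations.

\medskip
\noindent\textbf{Contributions.}
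\begin{enumerate}
\item \textbf{Unique presentations.} Theorem~\ref{thm:main} describes all
isometries between reduced finite product spaces whose distances are monotone
functions of the set of differing coordinates. No linearity is assumed, and
alphabet sizes may differ. Corollary~\ref{cor:unique} is the unlabeled
classification.

\item \textbf{The boundary of coordinatewise rigidity.}
Theorem~\ref{thm:rigid} gives a necessary and sufficient condition for all
automorphisms to be coordinatewise. Theorem~\ref{thm:large} gives a closed form
for all isometries when no alphabet is binary. For alphabets of size at least
five, that theorem covers arbitrary functions of the set of differing
coordinates, monotone or not.

\item \textbf{Algorithms.} The reduced presentation of a full-tuple
coordinate-view graph is recoverable in polynomial time from the unlabeled
graph (Theorem~\ref{thm:recover}). Isomorphism in the class is decidable in
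polynomial time from adjacency matrices and is graph-isomorphism complete from
view lists (Corollary~\ref{cor:complexity}). The graphs with alphabets of size
at least three are recognizable in polynomial time
(Proposition~\ref{prop:recognize}).
\end{enumerate}

\medskip
\noindent\textbf{Roadmap.} Sections~\ref{sec:model} and~\ref{sec:rows} set up
the model and prove the row inequalities. Section~\ref{sec:main} proves
uniqueness. Section~\ref{sec:explicit} makes the symmetries explicit, and
Section~\ref{sec:alg} gives the algorithms. Section~\ref{sec:related} discusses
earlier work.

\section{Model and Basic Quantities}\label{sec:model}

\subsection{Support weights and views}

All index sets are finite and nonempty, and all alphabets are finite with
$q_i=|A_i|\ge2$. For $x,y\in X=\prod_{i\in I}A_i$, put
$D(x,y)=\{i:x_i\ne y_i\}$.

\begin{definition}[Support Space]
A \emph{support space} is a pair $(X,w)$, where the \emph{weight}
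$w:2^I\to\mathbb R$ satisfies $w(\emptyset)=0$ and $w(\sigma)>0$ for
$\sigma\ne\emptyset$. Its distance is $\rho(x,y)=w(D(x,y))$. The triangle
inequality is not required. The space is \emph{monotone} if
$\sigma\subseteq\tau$ implies $w(\sigma)\le w(\tau)$. An \emph{isometry} is a
distance-preserving bijection.
\end{definition}

A view family $\V$ is always taken to be a nonempty antichain in $2^I$.
Nonminimal views can be discarded, and the empty list gives the same edgeless
graph as $\{I\}$.

\begin{definition}[View Weight]
For $\sigma\ne\emptyset$, put $w_\V(\sigma)=1$ if $\sigma$ misses some view,
and $w_\V(\sigma)=2$ otherwise.
\end{definition}

This weight is monotone. The edges of $G_\V$ are the pairs at distance $1$, so
graph isomorphisms are exactly isometries. The views are the complements of the
maximal sets of weight at most $1$.

\begin{definition}[Equivalence]
An \emph{equivalence} from $(X,w)$ to $(X',w')$ is a bijection $\pi:I\to I'$
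with $q'_{\pi(i)}=q_i$ and $w'(\pi\sigma)=w(\sigma)$ for all $i$ and $\sigma$.
A map $\varphi:X\to X'$ is \emph{coordinatewise} if
$\varphi(x)_{\pi(i)}=f_i(x_i)$ for a bijection $\pi$ and bijections $f_i$.
\end{definition}

A coordinatewise map is an isometry exactly when its $\pi$ is an equivalence.

\subsection{Dominance and reduction}

\begin{definition}[Dominance]
Coordinate $i$ \emph{dominates} $j$, written $j\preceq i$, if
$w(\sigma\cup\{j\})=w(\sigma)$ for every $\sigma\ni i$. The space is
\emph{reduced} if no two distinct coordinates dominate each other. In a reduced
space, $j\prec i$ means $j\preceq i$ and $j\ne i$.
\end{definition}

Dominance is transitive: if $k\preceq j\preceq i$ and $i\in\sigma$, then
\[
w(\sigma\cup\{k\})=w(\sigma\cup\{j,k\})=w(\sigma\cup\{j\})=w(\sigma).
\]
On a class of mutually dominating coordinates, $w(\sigma)$ depends only on
whether $\sigma$ meets the class. Replacing each class by one coordinate with
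the product alphabet gives a reduced space with the same distance.

For a view weight, $j\preceq i$ holds exactly when every view containing $j$
contains $i$. Indeed, under that condition any view missed by a set
$\sigma\ni i$ is also missed by $\sigma\cup\{j\}$. Conversely, suppose a view
$S$ contains $j$ but not $i$. Then $I\setminus S$ contains $i$ and has weight
$1$, while $(I\setminus S)\cup\{j\}$ meets every view of the antichain.
Reduction of support spaces therefore agrees with the reduction described in
the introduction.

\subsection{Standing notation}

Write $\sigma+i$ for $\sigma\cup\{i\}$, $X_C$ for $\prod_{i\in C}A_i$, and
$x_C$ for the restriction of $x$ to $C$. An \emph{$i$-line} is the set of words
with prescribed letters outside $i$. A set $\tau\subseteq I\setminus\{i\}$ is
\emph{$i$-pivotal} if $w(\tau)\ne w(\tau+i)$. Thus $j\ne i$ dominates $i$
exactly when $j$ lies in no $i$-pivotal set. Primed symbols refer to a second
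space $(X',w')$.

\section{Row-Distance Preliminary}\label{sec:rows}

The \emph{row} of $x$ is the function $\rho(x,\cdot)$. Two distances between
rows are used:
\[
\delta^{\mathrm{sum}}(x,y)=\sum_{z\in X}|\rho(x,z)-\rho(y,z)|,
\qquad
\delta^{\mathrm{cnt}}(x,y)=\#\{z\in X:\rho(x,z)\ne\rho(y,z)\}.
\]
Isometries preserve both. Alphabet permutations act transitively on the pairs
with a given set $D(x,y)$, so each row distance is a function $\delta(\sigma)$
of $\sigma=D(x,y)$. Put $\delta_i=\delta(\{i\})$. The term $z=x$ shows that
$\delta_i>0$.

\begin{lemma}[Monotone row inequality]\label{lem:sum}
Let $(X,w)$ be monotone and $\delta=\delta^{\mathrm{sum}}$.
\begin{enumerate}
\item[(a)] If $\sigma\subseteq\tau$, then $\delta(\sigma)\le\delta(\tau)$.
\item[(b)] If $i\in D(x,y)$ and $\delta(x,y)=\delta_i$, then
$\rho(x,z)<\rho(y,z)$ implies $z_i=x_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
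(a) Let $j\in D(x,y)$, and obtain $y^\circ$ from $y$ by changing $y_j$ to
$x_j$. On a $j$-line, the row of $x$ has a value $a_0$ at the letter $x_j$ and
a value $a_1\ge a_0$ elsewhere. The row of $y$ has a value $b_0$ at $y_j$ and
$b_1\ge b_0$ elsewhere. The row of $y^\circ$ has the same values, with $b_0$
moved to $x_j$. The line therefore contributes
\begin{equation}\label{eq:line}
|a_0-b_1|+|a_1-b_0|-|a_0-b_0|-|a_1-b_1|
\end{equation}
to $\delta(x,y)-\delta(x,y^\circ)$. This is nonnegative because
$a\mapsto|a-b_0|-|a-b_1|$ is nondecreasing.

(b) Put $\varepsilon(z)=1$ if $z_i=x_i$, put $\varepsilon(z)=-1$ if $z_i=y_i$,
and put $\varepsilon(z)=0$ otherwise. Consider
\[
E=\sum_z\varepsilon(z)\bigl(\rho(y,z)-\rho(x,z)\bigr).
\]
The sum of the row of a word $u$ over $\{z:z_i=c\}$ depends only on whether
$c=u_i$. Hence $E$ has the same value for all pairs with $i\in D(x,y)$. When
$D(x,y)=\{i\}$, every term equals $|\rho(y,z)-\rho(x,z)|$, so $E=\delta_i$. In
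general every term is at most this absolute value. If $\delta(x,y)=\delta_i$,
equality holds term by term, and a positive difference forces
$\varepsilon(z)=1$.
\end{proof}

\begin{lemma}[Five-letter row inequality]\label{lem:cnt}
Let $w$ be any weight, let all $q_i\ge5$, and let
$\delta=\delta^{\mathrm{cnt}}$. If $i\in D(x,y)$, then
$\delta(x,y)\ge\delta_i$. In the case of equality, $\rho(x,z)=\rho(y,z)$
whenever $z_i\notin\{x_i,y_i\}$.
\end{lemma}

\begin{proof}
On an $i$-line, let the row of $x$ equal $a_0$ at $x_i$ and $a_1$ elsewhere.
Let the row of $y$ equal $b_0$ at $y_i$ and $b_1$ elsewhere. Let $p\le2$ count
how many of the two rows are nonconstant on the line. If $a_1=b_1$, the rows
differ at exactly $p$ points of the line. If $a_1\ne b_1$, they differ at no
fewer than $q_i-2>p$ points.

All rows are nonconstant on the same number of $i$-lines, so the sum of $p$
over the lines does not depend on $x$ or $y$. When $D(x,y)=\{i\}$, one has
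$a_1=b_1$ on every line, so that sum is $\delta_i$. The inequality follows, and
equality forces $a_1=b_1$ on every line.
\end{proof}

In either setting, let $\lambda_1<\dots<\lambda_m$ be the distinct values of
$\delta_i$. The \emph{level} $I_k$ is $\{i:\delta_i=\lambda_k\}$, and $I_{>k}$
is the union of the higher levels. A \emph{$k$-cell} is the set of words with
prescribed letters on $I_{>k}$. The $0$-cells are single words, and the only
$m$-cell is $X$. The $(k-1)$-cells inside a $k$-cell are indexed by $X_{I_k}$.

\begin{lemma}[Cells are intrinsic]\label{lem:cells}
The $k$-cells are the connected components of the relation
$\delta(x,y)\le\lambda_k$. An isometry between two spaces of the same setting
preserves the list $\lambda_1,\dots,\lambda_m$ and maps $k$-cells onto
$k$-cells.
\end{lemma}

\begin{proof}
If $\delta(x,y)\le\lambda$, then $\delta_i\le\lambda$ for every $i\in D(x,y)$.
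Conversely, each such coordinate can be changed in one step. The components of
$\delta\le\lambda$ are therefore the fibers of the projection to
$\{i:\delta_i>\lambda\}$. As $\lambda$ grows, this partition changes exactly at
the values $\lambda_k$.
\end{proof}

\section{Monotone Weights and Unique Presentations}\label{sec:main}

In this section all spaces are reduced and monotone, and
$\delta=\delta^{\mathrm{sum}}$.

\subsection{Blocks and Cartesian factors}

Call two coordinates \emph{interchangeable} if both are binary and transposing
them preserves $w$. Together with equality, this is an equivalence relation.
Its classes are the \emph{blocks}. A block is either a single coordinate or a
set of at least two binary coordinates, and it lies in one level. The weight of
$\sigma$ depends only on its \emph{profile} $n=(|\sigma\cap C|)_C$, indexed by
the blocks. It is also written $w(n)$.

\begin{lemma}[Tight pairs]\label{lem:pairs}
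Distinct coordinates $i,j$ satisfy $\delta(\{i,j\})=\delta_i=\delta_j$ if and
only if they are interchangeable.
\end{lemma}

\begin{proof}
Assume the equalities, and let $D(x,y)=\{i,j\}$. Fix
$\tau\subseteq I\setminus\{i,j\}$. Consider words $z$ that, outside $\{i,j\}$,
differ from $x$ exactly on $\tau$.

Take $z_i=x_i$ and $z_j=y_j$. Lemma~\ref{lem:sum}(b) for the coordinate $j$
excludes $\rho(x,z)<\rho(y,z)$. For the coordinate $i$, with $x$ and $y$
exchanged, it excludes the reverse inequality. Hence $w(\tau+j)=w(\tau+i)$.

If $q_i\ge3$, take $z_i\notin\{x_i,y_i\}$ and $z_j=x_j$. Both strict
inequalities are again excluded, so $w(\tau+i)=w(\tau+i+j)$. As $\tau$ is
arbitrary, $i$ and $j$ dominate each other, contrary to reducedness. Thus
$q_i=2$, and likewise $q_j=2$.

Conversely, let $i,j$ be interchangeable. Fix the letters of $z$ outside
$\{i,j\}$, with difference set $\tau$. The four resulting words contribute
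$2(w(\tau+i+j)-w(\tau))$ to each of $\delta(\{i,j\})$, $\delta_i$, and
$\delta_j$.
\end{proof}

The next step uses the Sabidussi--Vizing theorem in its standard strong
form~\cite{sabidussi,vizing}, \cite[Chapter~6]{handbook}. A graph with at least
two vertices is \emph{prime} if it is not a Cartesian product of two smaller
graphs. The theorem says that every isomorphism between Cartesian products of
finite connected prime graphs matches the factors bijectively and acts on each
factor by an isomorphism.

\begin{lemma}[Local block form]\label{lem:block}
Let $\varphi:X\to X'$ be an isometry. For every $x$ there are a
level-preserving bijection $\pi_x$ between the blocks of $X$ and those of $X'$,
and bijections $f_{C,x}:X_C\to X'_{\pi_xC}$, such that
\[
\varphi(x)_{\pi_xC}=f_{C,x}(x_C).
\]
For $C\subseteq I_k$, both $\pi_xC$ and $f_{C,x}$ depend only on the $k$-cell
of $x$.
\end{lemma}

\begin{proof}
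Define a graph $T_k$ on $X_{I_k}$ by joining $a,b$ when
$\delta(D(a,b))=\lambda_k$. Fix a $k$-cell. By Lemma~\ref{lem:sum}(a),
$\delta(D(a,b))$ is the least row distance between its two $(k-1)$-cells
indexed by $a$ and $b$. By Lemma~\ref{lem:cells}, $\varphi$ induces an
isomorphism $T_k\to T'_k$ on each $k$-cell.

Call $\sigma\subseteq I_k$ \emph{tight} if $\delta(\sigma)=\lambda_k$. Nonempty
subsets of tight sets are tight. By Lemma~\ref{lem:pairs}, every tight set lies
in a block, and all subsets of a block of size one or two are tight. Hence
$T_k$ is the Cartesian product of connected graphs $T_C$ on the sets $X_C$,
$C\subseteq I_k$.

Each $T_C$ is prime. In a Cartesian product, the three edges of a triangle
belong to one factor. This settles the case $|C|=1$, where $T_C$ is complete.
If $|C|\ge2$, then $T_C$ contains the binary cube on $X_C$. Any two cube edges
with a common vertex lie in a triangle of $T_C$. So in any factorization all
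cube edges belong to one factor. The cube is connected and spanning, so the
other factor has one vertex. The Sabidussi--Vizing theorem now applies to each
$k$-cell.
\end{proof}

\subsection{Transport between cells}

\begin{definition}[Active Radii]
Let $C\subseteq I_k$ be a block and $\tau\subseteq I$. An integer $r$ is
\emph{active} for $C$ at $\tau$ if $w(\sigma)<w(\sigma+i)$ for some $\sigma$
and $i\in C\setminus\sigma$ with
\[
\sigma\cap I_{>k}=\tau\cap I_{>k},\qquad |\sigma\cap C|=r.
\]
The set of active radii depends only on the entries above level $k$ of the
profile $n$ of $\tau$. It is written $R_C(n)$, or $R_C(x,y)$ when
$\tau=D(x,y)$.
\end{definition}

\begin{lemma}[Sliding a profile]\label{lem:slide}
Let $n,n'$ be profiles. Suppose that $n_C\le r\Leftrightarrow n'_C\le r$ for
every block $C$ and every $r\in R_C(n)$. Then $w(n)=w(n')$.
\end{lemma}

\begin{proof}
Move each entry of $n$ to the corresponding entry of $n'$ by unit steps,
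treating the blocks in order of increasing level. While $C$ is being moved, the
entries at higher levels are still those of $n$. By hypothesis, no step passes
between $r$ and $r+1$ with $r\in R_C(n)$. So no step changes the weight.
\end{proof}

Active radii can be detected by averaging. For words $x,y$, blocks
$C,B\subseteq I_k$, and $a\in X_C$, $b\in X_B$, let $K^{x,y}_{C,B}(a,b)$ be the
mean of $\rho(u,v)$ over the following pairs. The word $u$ ranges over the
$k$-cell of $x$ subject to $u_C=a$, and $v$ ranges over the $k$-cell of $y$
subject to $v_B=b$.

\begin{lemma}[Block averages]\label{lem:avg}
If $C\ne B$, then $K^{x,y}_{C,B}$ is constant. If $C=B$, then
$K^{x,y}_{C,C}(a,b)=h(|D(a,b)|)$ for a nondecreasing function $h$, and
$h(r)<h(r+1)$ exactly when $r\in R_C(x,y)$.
\end{lemma}

\begin{proof}
Choose $u,v$ independently and uniformly. Their coordinates are independent. If
$C\ne B$, each coordinate of level at most $k$ is uniform in at least one of
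$u,v$. The distribution of $D(u,v)$ then does not depend on $a$ or $b$.

If $C=B$, then $D(u,v)\cap C=D(a,b)$. The distribution of $D(u,v)\setminus C$
does not depend on $a$ or $b$. Its support consists of all subsets of
$I\setminus C$ that agree with $D(x,y)$ on $I_{>k}$. Thus $h(r+1)-h(r)$ is an
average, with positive coefficients, of the nonnegative increments in the
definition of an active radius.
\end{proof}

Let $v_C(r)$ be the size of a Hamming ball of radius $r$ in $X_C$. Two
bijections $f,g:X_C\to X'_{C'}$ form an \emph{$r$-pair} if
\[
|D(a,b)|\le r\iff|D(f(a),g(b))|\le r\qquad\text{for all }a,b\in X_C.
\]

\begin{lemma}[Transport]\label{lem:transport}
In Lemma~\ref{lem:block}, the blocks $C$ and $\pi_xC$ have the same number of
coordinates and the same alphabet size. For all $x,y$,
\[
R_C(x,y)=R'_{\pi_xC}(\varphi x,\varphi y).
\]
If $r$ belongs to this set, then $\pi_xC=\pi_yC$ and $(f_{C,x},f_{C,y})$ is an
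$r$-pair.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:block}, $\varphi$ maps the sets that define a block average
onto the corresponding sets in $X'$. Hence
\begin{equation}\label{eq:transport}
K^{x,y}_{C,B}(a,b)=
K'^{\,\varphi x,\varphi y}_{\pi_xC,\pi_yB}\bigl(f_{C,x}(a),f_{B,y}(b)\bigr).
\end{equation}
Suppose $R_C(x,y)\ne\emptyset$, and take $B=C$. The left side is nonconstant,
so Lemma~\ref{lem:avg} gives $\pi_xC=\pi_yC$ and
$R'_{\pi_xC}(\varphi x,\varphi y)\ne\emptyset$. Conversely, suppose the latter
set is nonempty, and take the block $B$ with $\pi_yB=\pi_xC$. The right side is
nonconstant, so $B=C$ and $R_C(x,y)\ne\emptyset$.

Assume both sets are nonempty. The nonempty proper sublevel sets of
$K^{x,y}_{C,C}$ are the relations $|D(a,b)|\le r$ with $r\in R_C(x,y)$.
By~\eqref{eq:transport}, the pair $(f_{C,x},f_{C,y})$ carries them bijectively
to the corresponding relations in $X'$. Matched radii $r,r'$ satisfy
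$v_C(r)=v'_{\pi_xC}(r')$.

A one-coordinate block can have only the active radius $0$, of volume $1$. If
$|C|\ge2$, then for the given $x$ some $R_C(x,y)$ contains a radius $r\ge1$;
otherwise the coordinates of $C$ would dominate each other. Its volume exceeds
$1$, so $|\pi_xC|\ge2$. The converse follows in the same way, since $\varphi$
is onto. As $|X_C|=|X'_{\pi_xC}|$, the two blocks have the same size and
alphabet size. Their volume functions then coincide and are strictly
increasing, so matched radii are equal.
\end{proof}

\subsection{General isomorphism characterization}

\begin{theorem}[Isometries of monotone spaces]\label{thm:main}
Let $(X,w)$ and $(X',w')$ be reduced monotone support spaces. A map
$\varphi:X\to X'$ is an isometry if and only if, for every $x\in X$, there are
an equivalence $\pi_x$ and bijections $f_{C,x}:X_C\to X'_{\pi_xC}$, one for
each block $C$, such that
\begin{enumerate}
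\item[(i)] $\varphi(x)_{\pi_xC}=f_{C,x}(x_C)$;
\item[(ii)] whenever $r\in R_C(x,y)$, one has $\pi_xC=\pi_yC$, and
$(f_{C,x},f_{C,y})$ is an $r$-pair.
\end{enumerate}
In particular, the spaces are isometric if and only if they are equivalent.
\end{theorem}

\begin{proof}
Let $\varphi$ be an isometry. Lemmas~\ref{lem:block} and~\ref{lem:transport}
give block bijections $\pi_x$ satisfying (i) and (ii). It remains to show that
each $\pi_x$ preserves weights.

Fix $x$ and use $\pi_x$ to identify the blocks, and hence the profiles, of the
two spaces. Given a profile $n$, choose $y$ so that $D(x,y)$ has profile $n$.
Let $n'$ be the profile of $D(\varphi x,\varphi y)$. If $r\in R'_C(n')$, then
$r\in R_C(x,y)$ by Lemma~\ref{lem:transport}. Conditions (i) and (ii) then give
$n'_C\le r\Leftrightarrow n_C\le r$. Lemma~\ref{lem:slide}, applied in $X'$ and
starting from $n'$, yields
\[
w'(n)=w'(n')=\rho'(\varphi x,\varphi y)=\rho(x,y)=w(n).
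\]
Thus any bijection of coordinates that refines $\pi_x$ is an equivalence.

Conversely, assume the stated form. Fix $x,y$, identify profiles through
$\pi_x$, and define $n,n'$ as above. For $r\in R_C(n)$, conditions (i) and (ii)
give $n_C\le r\Leftrightarrow n'_C\le r$. Lemma~\ref{lem:slide} in $X$ gives
$w(n)=w(n')$, and $w(n')=w'(n')$ because $\pi_x$ is an equivalence. So
$\varphi$ preserves distances. It is therefore injective, and it is onto
because $|X|=|X'|$.
\end{proof}

\begin{corollary}[Unlabeled classification]\label{cor:unique}
Two full-tuple coordinate-view graphs with alphabets of size at least two are
isomorphic if and only if some bijection between the coordinates of their
reduced presentations preserves alphabet sizes and views. If all original
alphabets on both sides have one common size $q$, this holds if and only if the
two antichains of minimal views differ by a bijection of coordinates.
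\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to the reduced view weights, which determine the
views. For the last statement, a merged coordinate with $q^s$ letters comes
from exactly $s$ original coordinates, so the bijection lifts.
\end{proof}

Merging coordinates does not change $\prod_{i\in S}q_i$ for a minimal view $S$.
The full-tuple rank certificate $\min_{S\in\V}\sum_{i\in S}\log q_i$ is
therefore an invariant of the unlabeled graph. For full cubes over a fixed
field $\F_q$, so are all the Grassmannian avoidance counts of~\cite{simas}.

\section{Explicit Symmetries and the Rigidity Boundary}\label{sec:explicit}

\subsection{Binary blocks}

The $r$-pairs in Theorem~\ref{thm:main} can be listed. A $0$-pair consists of
two equal bijections, and this is the only case for a one-coordinate block. On
$\F_2^s$, an $(s-1)$-pair is any pair with $g(\bar a)=\overline{f(a)}$, where
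the bar complements all bits. The remaining radii hide one extra coordinate.

\begin{proposition}[Intermediate radii]\label{prop:pairs}
Let $1\le r\le s-2$. Embed $\F_2^s$ in $\F_2^{s+1}$ by
$a\mapsto(a,\sum_ia_i)$ for the map $f$, and by $b\mapsto(b,r+\sum_ib_i)$ for
the map $g$. Then $(f,g)$ is an $r$-pair if and only if both are restrictions
of one map $v\mapsto Pv+c$, with $P$ a permutation matrix and $c$ of even
weight.
\end{proposition}

\begin{proof}
The distance between the embedded words is $|D(a,b)|$ rounded up to the parity
of $r$. It is at most $r$ exactly when $|D(a,b)|\le r$. So the stated maps give
$r$-pairs.

Let $\beta(j)$ be the size of the symmetric difference of two radius-$r$ balls
whose centers are at distance $j$. Apply~\eqref{eq:line} to the indicator
functions of the complements of the balls. It shows that $\beta(j+1)-\beta(j)$
is twice the number of points of $\F_2^{s-1}$ at distance exactly $r$ from both
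of two points at distance $j$. Hence
\[
0<\beta(1)=\beta(2)<\beta(3)\le\beta(4)\le\cdots.
\]

In an $r$-pair, $f$ maps the ball about $b$ onto the ball about $g(b)$.
Distinct centers have distinct balls, so $f$ determines $g$. Also $g$ maps the
ball about $a$ onto the ball about $f(a)$. So $f$ preserves $\beta$, and
therefore preserves the relation $|D(a,a')|\le2$. Under the first embedding,
$f$ is an automorphism of the halved $(s+1)$-cube. For $s+1\ge5$, these
automorphisms are exactly the maps $v\mapsto Pv+c$~\cite[\S9.2]{bcn}.

The remaining case is $s=3$, $r=1$. There $f$ and $g$ together form a
parity-preserving automorphism of the $4$-cube, which has the stated form.
\end{proof}

The threshold graph on $\F_2^4$ has one block, with active radii $0$ and $2$.
It therefore has $2^4\cdot5!=1920$ automorphisms.

\subsection{Nonbinary alphabets and nonmonotone weights}

Write $x_{\succ i}$ for the restriction of $x$ to $\{j:i\prec j\}$.

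\begin{theorem}[Controlled form]\label{thm:large}
Let $(X,w)$ and $(X',w')$ be reduced support spaces. Assume either that both
are monotone and all alphabets have at least three letters, or that all
alphabets have at least five letters. Then $\varphi:X\to X'$ is an isometry if
and only if
\[
\varphi(x)_{\pi_x(i)}=f_{i,x}(x_i)\qquad(x\in X,\ i\in I),
\]
where each $\pi_x$ is an equivalence, each $f_{i,x}:A_i\to A'_{\pi_x(i)}$ is a
bijection, and the pair $(\pi_x(i),f_{i,x})$ depends only on $x_{\succ i}$. In
particular, isometric spaces are equivalent.
\end{theorem}

\begin{proof}
Use $\delta^{\mathrm{sum}}$ in the first case and $\delta^{\mathrm{cnt}}$ in
the second. Lemmas~\ref{lem:sum} and~\ref{lem:cnt} give, in both spaces:
\begin{quote}
$(\ast)$ If $i\in D(x,y)$, then $\delta(x,y)\ge\delta_i$. Equality implies
$\rho(x,z)=\rho(y,z)$ whenever $z_i\notin\{x_i,y_i\}$.
\end{quote}

\emph{Step 1: equality and dominance.} Suppose $i\in\sigma=D(x,y)$ and
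$\delta(\sigma)=\delta_i$. Let $\tau\ni i$ be arbitrary. Choose $z$ equal to
$x$ outside $\tau$, and different from both $x$ and $y$ in each coordinate of
$\tau$. Then $(\ast)$ gives $w(\tau)=w(\tau\cup\sigma)$. For $j\in\sigma$,
comparing this identity for $\tau$ and for $\tau+j$ shows that $j\preceq i$.

Conversely, let $j\prec i$. Transposing two letters of $A_j$, only in the words
that have a given $i$th letter, is an isometry. A suitable such map carries a
pair with difference set $\{i\}$ to a pair with difference set $\{i,j\}$. Hence
$\delta_i=\delta(\{i,j\})\ge\delta_j$. Equality would give $i\preceq j$, so
$\delta_j<\delta_i$.

\emph{Step 2: images of lines.} Let $\varphi$ be an isometry, let $i\in I_k$,
and let $x\ne y$ lie on an $i$-line. By Lemma~\ref{lem:cells}, their images
differ in some $i'\in I'_k$. Since $\delta'(\varphi x,\varphi y)=\delta'_{i'}$,
Step~1 puts all other differing coordinates at lower levels. The images of the
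words of the line, restricted to $I'_k$, are thus pairwise at Hamming distance
one. Such words vary in a single coordinate. Call it $\pi_x(i)$, and let
$f_{i,x}:A_i\to A'_{\pi_x(i)}$ be the induced injection. These data depend only
on the line.

\emph{Step 3: propagation.} Suppose two $i$-lines $\ell,\ell'$ differ on an
$i$-pivotal set. Take $x\in\ell$ and $z\in\ell'$ with $x_i=z_i$, and put
$i'=\pi_x(i)$. Every other $y\in\ell$ has $\rho(x,z)\ne\rho(y,z)$. So $(\ast)$
in $X'$ gives
\[
\varphi(z)_{i'}\in\{\varphi(x)_{i'},\varphi(y)_{i'}\}.
\]
There are at least two choices of $y$, so $\varphi(z)_{i'}=\varphi(x)_{i'}$.
The two lines therefore have the same data.

If $j\ne i$ does not dominate $i$, then $j$ lies in an $i$-pivotal set $\tau$.
As $q_j\ge3$, two $i$-lines that differ only at $j$ both differ from some third
line exactly on $\tau$. Hence $(\pi_x(i),f_{i,x})$ depends only on
$x_{\succ i}$.

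\emph{Step 4: $\pi_x$ is an order-preserving bijection.} Suppose $i\ne j$ and
$\pi_x(i)=\pi_x(j)$. Then $i$ and $j$ have the same level, so $j$ does not
dominate $i$. By Step~3, the coordinate $\pi_x(i)$ of $\varphi$ is constant on
the $j$-line through $x$. This contradicts the definition of $\pi_x(j)$. Thus
$\pi_x$ is injective. Since $q_i\le q'_{\pi_x(i)}$ and $|X|=|X'|$, the map
$\pi_x$ and all the maps $f_{i,x}$ are bijections.

Let $j\prec i$. Choose $y,u$ with $D(x,y)=\{i\}$ and $D(x,u)=\{j\}$. Both pairs
$(x,y)$ and $(u,y)$ have row distance $\delta_i$, and by Step~3 the images of
both pairs differ at $\pi_x(i)$. By Step~1, $\pi_x(i)$ dominates every element
of $D(\varphi x,\varphi y)\cup D(\varphi u,\varphi y)$. This union contains
$D(\varphi x,\varphi u)$, which contains $\pi_x(j)$. Hence
$\pi_x(j)\prec\pi_x(i)$.

\emph{Step 5: weights.} Now let $\varphi$ be any map of the displayed form,
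with the $\pi_x$ assumed only to be order-preserving bijections. Put
$\sigma=D(x,y)$. Let $M$ be the set of maximal elements of $\sigma$, and let
$N$ be the set of coordinates dominated by an element of $\sigma$. For
$i\in M\cup(I\setminus N)$ one has $x_{\succ i}=y_{\succ i}$. Consequently
\[
\pi_xM\subseteq D(\varphi x,\varphi y)\subseteq\pi_xN.
\]
Every element of $\pi_xN$ is dominated by an element of $\pi_xM$. So $w'$ is
constant on this interval of sets, which also contains $\pi_x\sigma$. Thus
$\rho'(\varphi x,\varphi y)=w'(\pi_x\sigma)$. It follows that $\varphi$ is an
isometry exactly when every $\pi_x$ preserves weights. Equivalences preserve
dominance, so both directions are proved.
\end{proof}

\begin{example}[Small-alphabet boundary]
On $\F_3^2$, the map $(x_1,x_2)\mapsto(x_1+x_2,x_1-x_2)$ exchanges the Hamming
distances $1$ and $2$. It is an isometry from the Hamming weight to the weight
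that takes the value $2$ on singletons and $1$ on $\{1,2\}$. Both spaces are
reduced, and they are not equivalent. Without monotonicity, uniqueness
therefore fails for three letters.

On $\F_4^3$, give a nonempty set weight $1$ or $2$ according as its size is odd
or even. No coordinate dominates another, so every map of controlled form is
coordinatewise. The parity of the support of $v$ is the Hermitian norm
$\sum_iv_i^3$. For a primitive element $\omega$, the matrix
$(\omega^{jk})_{0\le j,k\le2}$ is unitary and so defines an isometry. It sends
$(1,0,0)$ to $(1,1,1)$. Without monotonicity, the controlled form therefore
fails for four letters.
\end{example}

\subsection{Coordinatewise rigidity}

The \emph{pivot graph} $\Gamma_i$ has the $i$-lines as vertices. Two distinct
lines are adjacent when the set of coordinates on which they differ is
$i$-pivotal.

\begin{theorem}[Rigidity criterion]\label{thm:rigid}
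For a monotone support space, the following are equivalent.
\begin{enumerate}
\item[(a)] Every isometry of the space onto itself is coordinatewise.
\item[(b)] Every pivot graph is connected.
\item[(c)] No coordinate dominates another, and for no $i$ is there a nonempty
set $J\subseteq I\setminus\{i\}$ of binary coordinates that meets every
$i$-pivotal set in an even number of elements.
\end{enumerate}
For a view weight, these conditions can be tested in polynomial time from the
view list and the alphabet sizes.
\end{theorem}

\begin{proof}
Suppose $\Gamma_i$ is disconnected. Transpose two letters of $A_i$ on the lines
of one component, and fix all other words. Distances between words on lines of
different components do not depend on coordinate $i$, so this is an isometry.
Some line in the component differs in just one coordinate from a line outside
it. The map thus sends a pair at Hamming distance one to a pair at Hamming
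distance two, and it is not coordinatewise. Hence (a) implies (b).

Assume (b), and let $\varphi$ be a self-isometry. Take $x,y$ with
$D(x,y)=\{i\}$. By Lemma~\ref{lem:cells}, their images differ in a coordinate
$i'$ with $\delta_{i'}=\delta_i$. On a line adjacent in $\Gamma_i$, take $u,v$
with $u_i=x_i$ and $v_i=y_i$. Then $\rho(x,u)<\rho(y,u)$ and
$\rho(y,v)<\rho(x,v)$. Lemma~\ref{lem:sum}(b) gives
\[
\varphi(u)_{i'}=\varphi(x)_{i'},\qquad\varphi(v)_{i'}=\varphi(y)_{i'}.
\]
The argument can be repeated from $(u,v)$. By connectivity, $\varphi(z)_{i'}$
is constant on each of the sets $\{z_i=x_i\}$ and $\{z_i=y_i\}$. The image of
any third word of the original line differs at $i'$ from $\varphi x$ or from
$\varphi y$, so the same holds for its letter. Thus $\varphi(z)_{i'}$ is a
nonconstant function of $z_i$ alone. The assignment $i\mapsto i'$ is then
injective, hence a permutation of $I$. Since $\varphi$ is bijective, it is
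coordinatewise. This proves (a).

To compare (b) and (c), identify $A_j$ with $\mathbb Z_{q_j}$. Then $\Gamma_i$
is connected exactly when the vectors with $i$-pivotal support generate
$\prod_{j\ne i}\mathbb Z_{q_j}$. This fails if some $j\ne i$ dominates $i$.
Otherwise every nonbinary $j\ne i$ lies in a pivotal set. Subtracting two
vectors with that support, equal except for the entries $2$ and $1$ at $j$,
gives the $j$th unit vector. Generation is then equivalent to the binary parts
of the pivotal sets spanning the binary coordinates over $\F_2$. That is the
parity condition in (c).

For a view weight, a nonempty $\tau\not\ni i$ is $i$-pivotal exactly when it
misses some view containing $i$ and meets every view not containing $i$. Fix a
view $S\ni i$ and put $F=I\setminus S$. The set $F$ is pivotal, and its
nonempty pivotal subsets are closed upward in $F$. Their $\F_2$-span is
therefore generated by $F$ and those sets $F\setminus\{j\}$ that are pivotal.
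So (c) is decided by containment tests and by Gaussian elimination on at most
$|\V|(|I|+1)$ vectors for each $i$.
\end{proof}

By Corollary~\ref{cor:unique}, every isomorphism between reduced presentations
is an automorphism followed by a coordinatewise map. The same criterion
therefore decides whether all isomorphisms between them are coordinatewise.

\section{Polynomial-Time Recovery}\label{sec:alg}

Two published algorithms are used. The prime Cartesian factorization of a
connected graph is computable in polynomial time~\cite{fhs}. An isomorphism
between two hypergraphs on $d$ vertices can be found, or shown not to exist, in
time $2^{O(d)}$~\cite{luks}. Vertex colors and prescribed images can be encoded
with $O(d)$ extra vertices. A graph with $N$ vertices has $d\le\log_2N$
coordinates, so $2^{O(d)}$ is polynomial in $N$.

\begin{theorem}[Recovery of the presentation]\label{thm:recover}
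Given the adjacency matrix of an unlabeled full-tuple coordinate-view graph,
its reduced presentation can be computed in polynomial time.
\end{theorem}

\begin{proof}
Fix hidden reduced coordinates for the analysis. Compute $\rho$,
$\delta^{\mathrm{sum}}$, and the cells of Lemma~\ref{lem:cells}. In each
$k$-cell, construct the graph $T_k$ of Lemma~\ref{lem:block} and factor it. By
the Sabidussi--Vizing theorem, this gives the projections $u\mapsto u_C$ on
that cell, up to renaming the blocks and their values.

Fix a vertex $x$, and name the blocks by the factors of the cells containing
$x$. Compute the block averages between the $k$-cell of $x$ and every $k$-cell.
By Lemma~\ref{lem:avg}, a nonconstant average identifies the factor $C$ in the
other cell. As in Lemma~\ref{lem:transport}, $|C|\ge2$ exactly when some row of
one of these averages has a sublevel set of size strictly between $1$ and
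$|X_C|$. In that case $C$ consists of $\log_2|X_C|$ binary coordinates.
Otherwise it is one coordinate with $|X_C|$ letters.

To evaluate $w(n)$, descend through the cells, starting from the whole graph.
In the current $k$-cell, consider each block $C\subseteq I_k$ whose average
$K_{C,C}$ with the cell of $x$ is nonconstant. Sort its values $b$ by
increasing $K_{C,C}(x_C,b)$, breaking ties arbitrarily, and select the value in
position $v_C(n_C)$. Select arbitrary values in the other factors. These
choices specify a $(k-1)$-cell. The descent ends at a vertex $y$.

Let $n'$ be the true profile of $D(x,y)$. For $r\in R_C(n')$, the first
$v_C(r)$ entries of the sorted list form the ball of radius $r$ about $x_C$.
Hence $n'_C\le r\Leftrightarrow n_C\le r$. Lemma~\ref{lem:slide} gives
$w(n)=w(n')=\rho(x,y)$. There are at most $N$ subsets of coordinates, so all
weights, and thus all views, are obtained in polynomial time.
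\end{proof}

\begin{corollary}[Complexity of isomorphism]\label{cor:complexity}
Isomorphism of full-tuple coordinate-view graphs is decidable in polynomial
time from their adjacency matrices. When the input consists of view lists and
alphabet sizes, the problem is polynomial-time equivalent to graph isomorphism,
even for any fixed common alphabet size $q\ge2$.
\end{corollary}

\begin{proof}
By Corollary~\ref{cor:unique}, it suffices to compare the reduced view
hypergraphs, with vertices colored by alphabet size. From adjacency matrices,
use Theorem~\ref{thm:recover} and~\cite{luks}. From view lists, compute the
reductions and compare their colored incidence graphs.

For hardness, take a connected graph $H$ with at least three vertices, and use
its vertices as coordinates and its edges as views. By
Corollary~\ref{cor:unique}, two such presentations give isomorphic
confusability graphs exactly when the graphs $H$ are isomorphic.
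\end{proof}

\begin{proposition}[Nonbinary recognition]\label{prop:recognize}
There is a polynomial-time algorithm that decides whether a graph is a
full-tuple coordinate-view graph with all alphabets of size at least three. If
it is, the algorithm labels the vertices by words.
\end{proposition}

\begin{proof}
Assume the graph is of this kind. On other inputs, a time limit and a final
check of the labeling reject. All blocks are single coordinates.

Link two factors in cells of the same level when their block average is
nonconstant. The minima of that average identify the letters of the two
factors. Call the connected classes of factors \emph{walls}. By
Lemma~\ref{lem:avg}, links join copies of one coordinate $i\in I_k$ in cells
whose difference set is $\tau\cap I_{>k}$ for an $i$-pivotal $\tau$. As in
Step~3 of Theorem~\ref{thm:large}, the walls therefore correspond to the pairs
$(i,x_{\succ i})$. Number the letters of each wall arbitrarily by
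$0,\dots,q_i-1$. By Theorem~\ref{thm:large}, these numbers may be taken as the
hidden letters.

Each vertex lies on $d$ walls. Theorem~\ref{thm:recover}, based at that vertex,
computes the weight on subsets of these walls. Fix one copy $P$ of the
presentation. A \emph{solution} assigns a coordinate of $P$ to each wall, so
that the assignment at every vertex is an equivalence. The hidden coordinates
give a solution. By Theorem~\ref{thm:large}, any solution turns the letter
numbers into an isomorphism onto the graph of $P$.

Process the vertices in order of increasing number of nonzero letters. At each
vertex, use~\cite{luks} to extend the current assignment to an equivalence at
that vertex. It remains to show that any such choice extends to a solution.

Suppose a solution extends the assignment before $x$ is processed. Take its
coordinates as the hidden ones, so that it is the identity. Let $J$ be the set
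of coordinates whose walls at $x$ are unassigned; there is nothing to prove if
$J=\emptyset$. The chosen equivalence $g$ fixes every coordinate outside $J$.
Put $U=\bigcap_{i\in J}\{j:i\prec j\}$. Every nonzero letter of $x$ lies in
$U$. Otherwise, setting that letter to zero would give an earlier vertex on one
of the unassigned walls.

Define $\pi_y=g$ when $y_U=x_U$, and $\pi_y=\mathrm{id}$ otherwise. Each
$\pi_y(i)$ depends only on $y_{\succ i}$, so this is a solution. Every
$y\ne x$ with $y_U=x_U$ has more nonzero letters than $x$ and has not been
processed. The new solution thus agrees with all choices made so far.
\end{proof}

\section{Related Work}\label{sec:related}

\subsection{Graph Products and Hamming Schemes}

The model, the labeled classification, and the unlabeled problem are due to
Simas~\cite{simas}. Unique factorization of connected graphs is classical for
the Cartesian product~\cite{sabidussi,vizing} and for the strong product;
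see~\cite{handbook}. In those theorems the product rule is fixed and the
factors are unknown. Here the factors are bare alphabets and the rule is
unknown. The idea of extracting a Cartesian subgraph by comparing neighborhoods
goes back to Feigenbaum and Sch\"affer~\cite{fs}. Propagation along pivot
graphs is analogous to Djokovi\'c's relation on edges~\cite{djokovic}.
Corollary~\ref{cor:unique} also has an algebraic counterpart: a
Stanley--Reisner ring determines its simplicial complex~\cite{bruns}.

The closest results on automorphisms concern two special families. The first
consists of rules that depend only on Hamming distance. These include powers of
the cube~\cite{miller}, weak isometries of Hamming
spaces~\cite{dewinter,bruner}, and subschemes of Hamming
schemes~\cite{muzychuk}. The extra symmetries of even powers of the cube are
known from this literature, and Proposition~\ref{prop:pairs} is a two-sided
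form of that computation. The ternary and Hermitian examples in
Section~\ref{sec:explicit} are also classical.

The second family consists of rational circulant graphs. It includes all
adjacency rules depending on $D(x,y)$ when the alphabet sizes are distinct
primes. Klin and Kov\'acs~\cite{klin} describe their automorphism groups by the
generalized wreath products of~\cite{bailey}. The maps with $\pi_x=\mathrm{id}$
in Theorem~\ref{thm:large} form such a wreath product. Graphs defined by an
arbitrary rule on $D(x,y)$ are called NEPS of complete graphs~\cite{klotz}.
Theorem~\ref{thm:large} classifies them up to isomorphism when every factor has
at least five vertices.

\subsection{Support-Respecting Metrics}

Monotone weights occur in coding theory as weights that respect support. Poset
metrics~\cite{brualdi} and combinatorial metrics are examples. Their linear
isometries are studied in~\cite{panek,pinheiro,machado}, and nonlinear poset
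isometries in~\cite{hyun}. Dominance between coordinates and triangular
isometries already appear in that work. Theorem~\ref{thm:main} assumes no
algebraic structure on the alphabets or the map, and it compares two different
weights.

\begin{center}
\small
\begin{tabular}{p{0.27\linewidth}p{0.31\linewidth}p{0.31\linewidth}}
\toprule
Setting & Restriction & Conclusion\\
\midrule
Labeled view graphs & Words are given & Minimal views\\
Cube powers, weak isometries & Rule depends on $|D(x,y)|$ & Automorphisms\\
Rational circulants & Cyclic state group & Automorphisms\\
Support-respecting metrics & Mainly linear maps & Isometry groups\\
Theorems~\ref{thm:main} and~\ref{thm:large} & Monotone rule, or at least five
letters & All isometries; unique reduced presentation\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}

The reduced presentation of a full-tuple coordinate-view graph is determined by
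the unlabeled graph and can be computed from it efficiently. The labeling of
vertices by words is less rigid. It is unique up to coordinatewise maps exactly
when the pivot graphs are connected, and Theorem~\ref{thm:main} accounts for
all other labelings. These results make the rank certificate a graph invariant.
They do not decide when that certificate equals the Shannon capacity.

The following questions are left open.
\begin{enumerate}
\item \emph{Binary recognition.} Can Proposition~\ref{prop:recognize} be
extended to binary alphabets? A quasipolynomial algorithm follows by running
Theorem~\ref{thm:recover} and testing the resulting candidate against the input
with Babai's algorithm~\cite{babai}.

\item \emph{Four letters.} Are isometric reduced support spaces equivalent when
all alphabets have at least four letters and the weights are arbitrary?

\item \emph{Restricted states.} Which affine presentations are determined by
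their graphs? In the rank-one reduction of~\cite{simas}, the graph is complete
exactly when the formula is unsatisfiable. Isomorphism from general affine
presentations is therefore coNP-hard.
\end{enumerate}

\end{document}
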